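# Optimal Vaccine Allocation Without Network Identification: A Feedback Rule and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much must be observed in order to allocate a limited vaccine budget against a susceptible-infected-susceptible epidemic on an unknown network of $n$ nodes. We use the model of Han, Preciado, Nowzari, and Pappas, with a class of costs that includes the one in their experiments. We show that a water-filling rule, which sees only the current prevalence at the control nodes, attains exactly the optimal full-information decay rate on every network with reciprocal contacts. If the two directions of an edge differ by a factor of up to $e^{2\sigma}$ and measurements are off by a factor of up to $e^{\eta}$, the rate is worse by a factor of at most $\max\{\cosh\sigma,\cosh2\eta\}$. When the budget permits eradication with a fixed margin, averaging the first $T$ inputs gives a static allocation whose spectral radius exceeds the optimum by $O(\log n/T+\sigma^2+\eta^2)$. We prove that this is the minimax rate over all adaptive policies, for $\eta\ge n^{-1/7}$ and horizons from $\log n$ to order $n/\log n$. In contrast, data collected before any intervention can leave a positive loss however long the record is.

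## I. Introduction

In networked susceptible-infected-susceptible (SIS) models, the speed at which an outbreak dies out is governed by the spectral radius of a matrix of contact and recovery rates [2]. When this matrix is known, the best use of a limited budget can be computed by geometric programming [3] or by distributed algorithms [4]. Contact rates are rarely known, however, and coping with this uncertainty is one of the main challenges listed in the survey [5].

One response is to learn the network first, as Elahi et al. [6] do for the stochastic SIS process. Sridhar and Ghosh [7] show that high-degree nodes can be found much sooner than the whole graph. Another response is adaptive control. Walsh et al. [8] eliminate the disease without knowing the network, but they impose no budget and do not optimize the decay rate.

Our starting point is the work of Han, Preciado, Nowzari, and Pappas [1], who optimize against all networks that agree with an observed time series. In their simulations, a record much shorter than $n$ gave an almost optimal allocation, which suggests that good control needs far less data than identification. Their theory does not bound the distance to the full-information optimum. It is therefore natural to ask when control without identification is possible, and how many observations it takes.

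We answer these questions by letting the allocation respond to the data. In the simplest case, the rule gives district $i$, with prevalence $p_i$, the recovery rate
$$\delta_i=1-\theta/p_i,$$
clipped to its feasible range, where $\theta$ is set by the budget. Our results are as follows.

1. On every reciprocal network, this rule attains the full-information optimal decay rate from the first step. Only the control nodes need sensors. Asymmetry and measurement errors cost only second-order terms (Theorem 6).
2. The geometric mean of the first $T$ inputs is a near-optimal static allocation for every network consistent with the record (Theorem 11).
3. The minimax excess spectral radius after $T$ observations has order
$$\frac{\log n}{T}+\sigma^2+\eta^2 ,$$
where $\sigma$ measures asymmetry and $\eta$ measures error (Theorem 14). Thus a logarithmic number of observations brings the loss down to a plateau, and no policy leaves that plateau with substantially fewer than $n$ observations.

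The closest earlier idea is due to Wallinga, van Boven, and Lipsitch [9]. They observed that, for reciprocal contacts, the marginal benefit of an intervention can be read from incidence data without the contact matrix. Theirs is a first-order sensitivity argument, valid once incidence has aligned with the dominant eigenvector. Here the whole budget is reallocated at every step, the dynamics are nonlinear, and the state need not be near an eigenvector. To our knowledge, neither the exact optimality of a network-blind rule nor the minimax rate was known.

Several of our tools have precedents. The rule resembles min-projection strategies for switched systems [10], and it minimizes the variational form of the box norm [11]. Theorem 6 is a closed-loop analogue of Berger's power inequality [12], and Lemma 9 is a discrete relative of the time-averaging bound in [13]. One lower bound exploits the fact that trajectories reveal products with a matrix but not with its transpose, an obstacle studied in linear algebra in [14].

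Section II states the model and the problem. Section III analyzes the feedback rule. Section IV gives the lower bounds, whose longer proofs are in the Appendix.

## II. Preliminaries & Problem Definition

We write $[n]=\{1,\dots,n\}$, and $\preceq$ for entrywise inequality of vectors or matrices. For a vector $\mathbf d$, the matching capital $D$ denotes $\operatorname{diag}(\mathbf d)$. Logarithms are natural.

### A. Nonnegative Matrices and Reciprocity

Fix weights $\pi_i>0$, and let $\langle\mathbf x,\mathbf y\rangle=\sum_i\pi_ix_iy_i$, with associated norm $\|\cdot\|$. The adjoint of $B=[\beta_{ij}]$ has entries $\beta^\dagger_{ij}=\pi_j\beta_{ji}/\pi_i$, and we put $S=(B+B^\dagger)/2$. We call $B$ *$\sigma$-reciprocal* if
$$\pi_i\beta_{ij}\le e^{2\sigma}\pi_j\beta_{ji}\qquad\text{for all }i,j.$$
When $\pi_i$ is the population of district $i$, the case $\sigma=0$ says that contacts from $i$ to $j$ and from $j$ to $i$ are equal in number. Undirected networks correspond to $\sigma=0$ and $\pi_i\equiv1$.

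We use the following standard facts about the spectral radius $\rho$.

**Lemma 1** ([15], [16]). *Let all matrices be nonnegative.*

*(a) $\rho$ is nondecreasing in the entries, and $\rho(M)$ has a nonnegative eigenvector. If $M\mathbf u\preceq r\mathbf u$ with $\mathbf u\succ\mathbf 0$, then $\rho(M)\le r$.*

*(b) If $M$ is self-adjoint, then $\rho(M)$ is its operator norm.*

*(c) (Kingman) For $0<\alpha<1$, the matrix with entries $M_{ij}^{\alpha}N_{ij}^{1-\alpha}$ has spectral radius at most $\rho(M)^\alpha\rho(N)^{1-\alpha}$.*

### B. SIS Model in Directed Networks

Let $p_i(t)$ be the infected fraction of district $i$. Let $\beta_{ij}\in[0,1)$ be the contact rates, with self-loops allowed. Let $d_i(t)=1-\delta_i(t)$ be the complementary recovery rate, and assume $0<d_{\min}\le d_i(t)<1$. The dynamics of [1] are
$$p_i(t+1)=(1-p_i(t))\Big(1-\prod_j\big(1-\beta_{ij}p_j(t)\big)\Big)+d_i(t)p_i(t).\tag{1}$$
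We assume $\mathbf p(0)\in(0,1]^n$, so that $\mathbf p(t)\in(0,1]^n$ for all $t$.

**Lemma 2.** *With $\varphi(t)=\|B\mathbf p(t)\|_\infty/d_{\min}$,*
$$\mathbf p(t+1)\preceq(B+D(t))\mathbf p(t)\preceq e^{\varphi(t)}\mathbf p(t+1).$$

*Proof.* Fix $i$, and write $y=(B\mathbf p(t))_i$, $p=p_i(t)$, $p^+=p_i(t+1)$, $d=d_i(t)$. The large bracket in (1) is at most $y$, which gives the first inequality. It is also at least $1-e^{-y}\ge y/(1+y)$. Hence
$$y+dp\le(1+y)p^++(1-d)yp\le(1+y/d)\,p^+,$$
where the last step uses $p\le p^+/d$. ∎

### C. Problem Formulation

The planner controls a set of nodes $\mathcal V_C$ and has a budget $C>0$. The feasible allocations are
$$\mathcal F=\Big\{\mathbf d:\ \underline d_i\le d_i\le\overline d_i\ \ \forall i,\quad\sum_{i\in\mathcal V_C}g_i(d_i)\le C\Big\}.$$
Here $\underline d_i=\overline d_i$ for $i\notin\mathcal V_C$, and $d_{\min}=\min_i\underline d_i$. Each cost $g_i$ is continuous and decreasing, with $g_i(\overline d_i)=0$. We assume the following throughout.

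**Assumption 3.** Each function $s\mapsto g_i(1/s)$ is convex.

The cost used in [1] is affine in $1/d_i$, so it qualifies. So does any posynomial with exponents at most $-1$, shifted by a constant. The full-information optimum is
$$\rho^*(B)=\min_{\mathbf d\in\mathcal F}\rho(B+D),$$
which we abbreviate to $\rho^*$.

The planner knows $\mathcal F$ and the weights $\pi_i$ of the control nodes, but not $B$ or its sparsity pattern. At each time it receives reports $\widehat p_i(t)$, for $i\in\mathcal V_C$, that satisfy
$$|\log(\widehat p_i(t)/p_i(t))|\le\eta.\tag{2}$$
The errors may depend arbitrarily on the network and on the past. Unlike in [1], the planner may act while it observes.

**Problem 4** (Closed-loop data-driven allocation). *Choose $\mathbf d(t)\in\mathcal F$ from the reports up to time $t$ so that the disease decays as fast as possible. After $T$ steps, return a static allocation $\widehat{\mathbf d}\in\mathcal F$ with small loss $\rho(B+\widehat D)-\rho^*(B)$.*

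## III. Data-Driven Allocation by Feedback

### A. The Water-Filling Rule

We study the rule
$$\mathbf d(t)\in\arg\min_{\mathbf d\in\mathcal F}\ \sum_{i\in\mathcal V_C}\pi_i\,\widehat p_i(t)^2\,d_i.\tag{3}$$
It has no memory and no tuning parameter. For costs $g_i(d)=\kappa_i(1/d-1/\overline d_i)$, the optimality conditions give
$$d_i(t)=\min\Big\{\overline d_i,\ \max\Big\{\underline d_i,\ \frac{\theta\sqrt{\kappa_i/\pi_i}}{\widehat p_i(t)}\Big\}\Big\},$$
where $\theta\ge0$ is the smallest value that meets the budget.

The next lemma compares the rule with every feasible allocation at once, including the unknown optimal one.

**Lemma 5.** *Let $K=\cosh2\eta$, and let $\mathbf d$ be chosen by (3) at state $\mathbf p$. For every $\mathbf d^*\in\mathcal F$ and every $\mathbf q\in\mathbb R^n$,*
$$\langle\mathbf q,D\mathbf p\rangle\le\frac K2\big(\langle\mathbf q,D^*\mathbf q\rangle+\langle\mathbf p,D^*\mathbf p\rangle\big).\tag{4}$$

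*Proof.* Put $\widehat p_i=p_i$ for $i\notin\mathcal V_C$, and define
$$z_i=d_i/d_i^*,\qquad\omega_i=\pi_ip_i^2d_i^*,\qquad r_i=\widehat p_i^{\,2}/p_i^2\in[e^{-2\eta},e^{2\eta}].$$
By Assumption 3, $\mathcal F$ is convex in the coordinates $1/d_i$. The derivative of the objective in (3) along the segment from $(1/d_i)_i$ to $(1/d_i^*)_i$ is therefore nonnegative at its start. This reads
$$\sum_i\omega_ir_iz_i(1-z_i)\ge0.\tag{5}$$
For $r\in[e^{-2\eta},e^{2\eta}]$ we have $r^2-2Kr+1\le0$, and in particular $2Kr>1$. Maximizing a concave quadratic gives, for every real $z$,
$$z^2+2Krz(1-z)\le\frac{K^2r^2}{2Kr-1}\le K^2.$$
Summing with weights $\omega_i$ and using (5), we obtain $\sum_i\omega_iz_i^2\le K^2\sum_i\omega_i$, that is,
$$\sum_i\pi_i\frac{(d_ip_i)^2}{d_i^*}\le K^2\langle\mathbf p,D^*\mathbf p\rangle.$$
By Cauchy–Schwarz, $\langle\mathbf q,D\mathbf p\rangle\le K\langle\mathbf q,D^*\mathbf q\rangle^{1/2}\langle\mathbf p,D^*\mathbf p\rangle^{1/2}$. The AM–GM inequality gives (4). ∎

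### B. Decay Rate of the Closed Loop

Define
$$\lambda=\min_{\mathbf d\in\mathcal F}\rho(S+KD),\qquad\chi=\max\{\cosh\sigma,\cosh2\eta\}.$$

**Theorem 6.** *Let $B$ be any directed network, and run (1) under the rule (3).*

*(a) For all $t$, $\ \|\mathbf p(t)\|\le2\lambda^t\|\mathbf p(0)\|$.*

*(b) We have $\lambda\ge\rho^*$. If $B$ is $\sigma$-reciprocal, then $\lambda\le\chi\rho^*$.*

*(c) If $B$ is $0$-reciprocal, then $\|\mathbf p(t+1)\|\le\lambda\|\mathbf p(t)\|$ at every step.*

*In particular, for a reciprocal network and exact reports, $\|\mathbf p(t)\|\le(\rho^*)^t\|\mathbf p(0)\|$.*

*Proof.* Let $\mathbf d^*$ attain the minimum that defines $\lambda$. By Lemma 1(b), every vector $\mathbf v$ satisfies
$$\langle\mathbf v,B\mathbf v\rangle+K\langle\mathbf v,D^*\mathbf v\rangle=\langle\mathbf v,(S+KD^*)\mathbf v\rangle\le\lambda\|\mathbf v\|^2.\tag{6}$$

(a) Fix $T\ge1$. Set $\mathbf y(t)=\lambda^{-t}\mathbf p(t)$ for $t<T$, and $\mathbf y(T)=\frac12\lambda^{-T}\mathbf p(T)$. Define $\mathbf v\succeq\mathbf 0$ by
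$$v_i^2=\sum_{t=0}^Ty_i(t)^2.$$
For $t<T$, Lemma 2 gives $\lambda^{-t}\mathbf p(t+1)\preceq(B+D(t))\mathbf y(t)$. Taking the inner product with $\mathbf y(t+1)$ and summing over $t$ yields
$$\lambda\big(\|\mathbf v\|^2-\|\mathbf y(0)\|^2+\|\mathbf y(T)\|^2\big)\le\sum_{t=0}^{T-1}\langle\mathbf y(t+1),(B+D(t))\mathbf y(t)\rangle.$$
By Cauchy–Schwarz, $\sum_ty_i(t+1)y_j(t)\le v_iv_j$. Since $B$ is nonnegative, the terms containing $B$ sum to at most $\langle\mathbf v,B\mathbf v\rangle$.

Inequality (4) remains valid when $\mathbf p$ is multiplied by a positive scalar. Hence the terms containing $D(t)$ sum to at most $K\langle\mathbf v,D^*\mathbf v\rangle$. By (6), the right side is at most $\lambda\|\mathbf v\|^2$. Thus $\|\mathbf y(T)\|\le\|\mathbf y(0)\|$, which is (a).

(b) Applying (6) to a nonnegative eigenvector for $\rho(B+D^*)$ gives $\rho^*\le\rho(B+D^*)\le\lambda$. If $B$ is $\sigma$-reciprocal, then $S_{ij}\le\cosh\sigma\,(\beta_{ij}\beta_{ij}^\dagger)^{1/2}$. So for every $\mathbf d$, the matrix $S+KD$ is entrywise at most $\chi$ times the entrywise geometric mean of $B+D$ and $B^\dagger+D$. These two matrices have the same spectrum. Lemma 1(a),(c) then give $\rho(S+KD)\le\chi\rho(B+D)$, and we minimize over $\mathbf d$.

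(c) Put $\mathbf p=\mathbf p(t)$, $\mathbf q=\mathbf p(t+1)/\lambda$, and $v_i=(p_i^2+q_i^2)^{1/2}$. As $B$ is self-adjoint,
$$\langle\mathbf q,B\mathbf p\rangle=\tfrac12\sum_{i,j}\pi_i\beta_{ij}(q_ip_j+p_iq_j)\le\tfrac12\langle\mathbf v,B\mathbf v\rangle.$$
Lemma 2, (4), and (6) now give $\lambda\|\mathbf q\|^2\le\frac\lambda2(\|\mathbf p\|^2+\|\mathbf q\|^2)$. Hence $\|\mathbf q\|\le\|\mathbf p\|$. ∎

For example, with exact reports, a 20% mismatch between the two directions of every edge raises the guaranteed rate by less than 0.5%.

**Remark 7.** For every strongly connected directed network, some choice of weights makes the rule exactly optimal when $\eta=0$. Let $\mathbf u$ and $\mathbf w$ be right and left Perron vectors of an optimal $B+D$. Take $\pi_i=w_i/u_i$, the usual diagonal Lyapunov weights of a positive system. Then $(S+D)\mathbf u=\rho^*\mathbf u$, so $\lambda=\rho^*$. The planner thus needs only one number per control node. Reciprocity supplies these numbers in advance.

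**Remark 8.** Part (c) concerns a single step, so it also applies when a reciprocal $B$ changes arbitrarily with time.

It extends to finite populations as well. Let $\sigma=\eta=0$ and $\rho^*<1$. Suppose that district $i$ has $\pi_i$ individuals, who update independently with the probabilities in (1). The conditional mean $\mathbf m$ of $\mathbf p(t+1)$ satisfies $\|\mathbf m\|\le\rho^*\|\mathbf p(t)\|$; the proof also covers states with zero entries. The conditional variances are at most $m_i/\pi_i$. With $\nu^2=\sum_i1/\pi_i$, the conditional mean of $\|\mathbf p(t+1)\|^2$ is therefore at most $\|\mathbf m\|^2+\sum_im_i\le(\|\mathbf m\|+\nu/2)^2$. Hence
$$\mathbb E\|\mathbf p(t)\|\le(\rho^*)^t\|\mathbf p(0)\|+\frac{\nu}{2(1-\rho^*)}.$$
For districts of equal size, the last term corresponds to an average of at most $1/(2(1-\rho^*))$ cases per district, whatever that size is.

### C. From the Trajectory to a Static Allocation

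**Lemma 9.** *Let $\mathbf d(t)\in\mathcal F$ be arbitrary, and let $\widehat{\mathbf d}$ be the entrywise geometric mean of $\mathbf d(a),\dots,\mathbf d(b-1)$. Then $\widehat{\mathbf d}\in\mathcal F$, and*
$$\rho(B+\widehat D)^{b-a}\le\exp\Big(\sum_{t=a}^{b-1}\varphi(t)\Big)\max_i\frac{p_i(b)}{p_i(a)}.$$

*Proof.* The harmonic mean of the inputs is feasible by Assumption 3. The geometric mean is at least as large and lies in the box, so it is feasible too.

Let $\mathbf u$ be the geometric mean of $\mathbf p(a),\dots,\mathbf p(b-1)$. By Hölder's inequality and Lemma 2,
$$\big((B+\widehat D)\mathbf u\big)_i^{\,b-a}\le\prod_{t=a}^{b-1}\big((B+D(t))\mathbf p(t)\big)_i\le\exp\Big(\sum_{t=a}^{b-1}\varphi(t)\Big)\frac{p_i(b)}{p_i(a)}\,u_i^{\,b-a}.$$
Lemma 1(a) completes the proof. ∎

This shows that $\rho^*$ is the right benchmark even for time-varying policies that know the network.

**Corollary 10.** *Every sequence of feasible allocations satisfies $\limsup_t\|\mathbf p(t)\|^{1/t}\ge\min\{1,\rho^*\}$.*

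*Proof.* If the left side is less than $1$, then $\sum_t\varphi(t)<\infty$. Lemma 9 with $a=0$ then bounds $(\rho^*)^b$ by a constant multiple of $\|\mathbf p(b)\|$. ∎

We now solve the second part of Problem 4. Let $W=\sum_i\pi_i/\min_i\pi_i$, which equals $n$ for equal weights, and let $p_{\min}=\min_ip_i(0)$.

**Theorem 11.** *Assume $\lambda<1$, and let $\widehat{\mathbf d}_T$ be the geometric mean of the first $T$ inputs of the rule (3). Put*
$$t_0=\Big\lceil\frac1{1-\lambda}\log\frac{4\sqrt W}{d_{\min}(1-\lambda)}\Big\rceil,\qquad L=1+\log\frac{2\sqrt W}{p_{\min}}+2t_0\log\frac1{d_{\min}}.$$
*Then $\rho(B+\widehat D_T)\le\lambda e^{L/T}$ for all $T\ge1$. In particular, if $B$ is $\sigma$-reciprocal,*
$$\rho(B+\widehat D_T)\le\chi\,e^{L/T}\rho^*(B).$$

*Proof.* Theorem 6(a) gives $\|\mathbf p(t)\|_\infty\le2\sqrt W\lambda^t$. Since $B\preceq2S$ and $\rho(S)\le\lambda<1$, it also gives $\|B\mathbf p(t)\|_\infty\le4\sqrt W\lambda^t$. By the choice of $t_0$, we have $\sum_{t\ge t_0}\varphi(t)\le1$.

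Any two allocations $\mathbf d,\mathbf d'\in\mathcal F$ satisfy $B+D\preceq(B+D')/d_{\min}$. Hence every feasible allocation has spectral radius at most $\rho^*/d_{\min}\le\lambda/d_{\min}$. This proves the claim when $T\le t_0$.

For $T>t_0$, let $\mathbf d'$ and $\mathbf d''$ be the geometric means of the inputs over $[0,t_0)$ and $[t_0,T)$. Since $p_i(t_0)\ge d_{\min}^{t_0}p_{\min}$, Lemma 9 gives
$$\rho(B+D'')^{T-t_0}\le\frac{2e\sqrt W\lambda^T}{d_{\min}^{t_0}\,p_{\min}}.$$
By Hölder's inequality, $B+\widehat D_T$ is entrywise at most the geometric mean of $B+D'$ and $B+D''$ with weights $t_0/T$ and $1-t_0/T$. Lemma 1(c) yields
$$\rho(B+\widehat D_T)^T\le(\lambda/d_{\min})^{t_0}\rho(B+D'')^{T-t_0}\le e^L\lambda^T.\qquad∎$$

**Remark 12.** Fix $\lambda_0<1$, and evaluate $L$ at $\lambda_0$. Let $\Delta$ consist of all $\sigma$-reciprocal networks with $\chi\rho^*(B)\le\lambda_0$ that reproduce the record, for some admissible errors and some initial state with entries at least $p_{\min}$. Since $\widehat{\mathbf d}_T$ depends only on the record, it is within the factor $\chi e^{L/T}$ of optimal for *each* $B\in\Delta$. In particular, it solves the robust problem $\min_{\mathbf d}\sup_{B\in\Delta}\rho(B+D)$, the closed-loop version of the problem in [1], to within that factor.

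## IV. Fundamental Limits

In this section we use equal weights and the parameters from the simulations in [1]. At every control node,
$$\underline d_i=\tfrac1{10},\qquad\overline d_i=\tfrac12,\qquad g_i(d)=\tfrac18\big(\tfrac1d-2\big).\tag{7}$$

### A. Data Collected Before the Intervention

We first show that acting while observing is essential.

**Proposition 13.** *There are two undirected networks and a constant $c>0$ with the following property. Any method that uses only the untreated trajectory has expected loss at least $c$ on one of them, even if it observes every node exactly and forever.*

*Proof.* Let $n=3$, $\mathcal V_C=\{1,2\}$, $d_3=1/2$, and $C=1$. Let $B=0.1\,\mathbf 1\mathbf 1^{\mathsf T}+0.05P$, where the permutation matrix $P$ exchanges nodes 2 and 3. Obtain $B'$ from $B$ by exchanging the labels 1 and 2. Every row of either matrix contains the same three numbers. From a uniform initial state, the two untreated trajectories therefore coincide.

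Suppose that one allocation is optimal for both networks. Then it and its mirror image are both optimal for $B$. The set $\mathcal F$ and the function $\rho(B+D)$ are convex in $\mathbf d$, so their average is optimal as well. An optimum exhausts the budget, so this average has $d_1=d_2=1/6$.

Let $\mathbf u$ be its Perron vector. Since $\partial\rho/\partial d_i$ is proportional to $u_i^2$, stationarity forces $u_1=u_2$. Subtracting the first two eigenvalue equations gives $u_1=u_3$. But $\mathbf u$ cannot be constant, because the third row sum of $B+D$ exceeds the other two.

Hence the sum of the two losses is positive on the compact set $\mathcal F$, and so it is bounded away from zero. ∎

### B. The Minimax Loss

Now let every node be observed and controlled, with parameters (7). An *instance* consists of a $\sigma$-reciprocal $B$ with $\rho^*(B)\le0.8$, an initial state in $[1/n,1]^n$, and a mechanism for errors obeying (2).

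A *policy* may be randomized and may know $n,C,T,\sigma,\eta$. It chooses $\mathbf d(0),\dots,\mathbf d(T-1)\in\mathcal F$ adaptively, and returns $\widehat{\mathbf d}\in\mathcal F$ after the report at time $T$. Define
$$R(n,T,\sigma,\eta)=\sup_{C>0}\ \inf_{\text{policies}}\ \sup_{\text{instances}}\mathbb E\big[\rho(B+\widehat D)-\rho^*(B)\big].$$

**Theorem 14.** *There are absolute constants $c_1,c_2,n_0>0$ such that, whenever*
$$n\ge n_0,\qquad0\le\sigma\le\tfrac12,\qquad n^{-1/7}\le\eta\le\tfrac14,\qquad\log n\le T\le\frac n{40\log n},$$
*we have*
$$c_1\Big(\frac{\log n}T+\sigma^2+\eta^2\Big)\le R(n,T,\sigma,\eta)\le c_2\Big(\frac{\log n}T+\sigma^2+\eta^2\Big).$$
*The upper bound is attained by the rule (3) with geometric averaging, for every budget and also for $0\le\eta<n^{-1/7}$.*

The lower bound combines two constructions. In both, $n,\sigma,\eta$ are as in the theorem.

**Proposition 15.** *If $T\log(7+2\sigma/\eta)\le n/40$, then $R\ge(\sigma+\eta)^2/10240$.*

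**Proposition 16.** *If $\log n\le T\le\eta\sqrt n/100$, then $R\ge c\log n/T$ for an absolute constant $c>0$.*

In the first construction, half of the districts are slightly more infectious than the rest, and each step reveals only one rounded number about which ones they are. In the second, a large layered network mimics the growth of a single hidden hot spot for a long time. The proofs are in Appendices B and C.

*Proof of Theorem 14.* For the upper bound, we have $\lambda\le0.8\cosh(1/2)<0.91$, $W=n$, and $p_{\min}\ge1/n$. Hence $L=O(\log n)$ and $L/T=O(1)$. Theorem 11 bounds the loss by $\chi e^{L/T}-1=O(\log n/T+\sigma^2+\eta^2)$.

For the lower bound, $7+2\sigma/\eta\le n$, so Proposition 15 applies throughout the stated range. If $T\le\eta\sqrt n/100$, Proposition 16 applies too, and we take the larger of the two bounds. Otherwise,
$$\frac{\log n}T\le\frac{100\log n}{\eta\sqrt n}\le\eta^2$$
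for large $n$, because $\eta^3\ge n^{-3/7}$. In that case Proposition 15 suffices. ∎

The plateau also limits the closed loop itself. Apply the proof of Proposition 15 to the geometric mean of a policy's inputs, and use Lemma 9. Under the hypothesis of that proposition, every policy has an instance on which, with probability at least $1/2$,
$$\|\mathbf p(T)\|_\infty\ge\tfrac12\big(\rho^*+(\sigma+\eta)^2/5120\big)^T\|\mathbf p(0)\|_\infty.$$
So the second-order loss in Theorem 6 cannot be avoided over these horizons.

## V. Conclusions

For reciprocal contacts, knowing the network does not improve the optimal eradication rate: a memoryless rule based on local prevalence already attains it. The same rule finds a near-optimal static allocation from logarithmically many observations. For directed networks and imperfect measurements, its loss is minimax optimal up to constants for horizons almost as long as $n$.

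The guarantees require Assumption 3 and a sensor at every control node, and the minimax lower bounds use measurement errors. The rate for general posynomial costs, the rate for exact data, and the behavior beyond a linear number of observations remain open.

## Appendix

### A. Reduction to the Linear Dynamics

In both constructions, $n$ is large, $p_i(0)=1/n$, and the row sums of $B$ are at most $0.46$. Let
$$\mathbf x(t+1)=(B+D(t))\mathbf x(t),\qquad\mathbf x(0)=\mathbf p(0),$$
with the same inputs as in (1). Since $\|B\mathbf p(t)\|_\infty\le0.46(0.96)^t/n$, we have $\sum_t\varphi(t)\le115/n<\eta/2$. Lemma 2 gives
$$e^{-115/n}\mathbf x(t)\preceq\mathbf p(t)\preceq\mathbf x(t).$$
Therefore any vector within a factor $e^{\pm\eta/2}$ of $\mathbf x(t)$ in every coordinate is an admissible report.

We draw the network at random, and specify the reports as functions of the network and the past inputs. By conditioning on a policy's random seed, it suffices to bound the average loss of deterministic policies.

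### B. Proof of Proposition 15

Let $m$ be the largest even integer not exceeding $n$, and take $C=m/2$. If $n$ is odd, the last node is isolated and its value $x_n(t)$ is reported exactly. All sums below run over $[m]$.

Draw $\mathbf z$ uniformly from the vectors in $\{\pm1\}^m$ with zero sum. Set
$$\beta_{ij}=\frac2{5m}(1+\alpha z_i)(1+\gamma z_j),\qquad\alpha=\frac\eta8,\qquad\gamma=\frac{\eta+\sigma}8.$$
The row sums are at most $0.4(1+\alpha)<0.46$, and the uniform allocation $d_i=1/6$ shows that $\rho^*\le0.8$. The network is $\sigma$-reciprocal, since
$$\log(\beta_{ij}/\beta_{ji})\le2(\operatorname{artanh}\gamma-\operatorname{artanh}\alpha)\le4(\gamma-\alpha)\le2\sigma.$$

*Step 1: there are few possible outputs.* With $f(t)=\frac2{5m}\sum_j(1+\gamma z_j)x_j(t)$, the linear dynamics read
$$x_i(t+1)=(1+\alpha z_i)f(t)+d_i(t)x_i(t).$$
We report $\widehat{\mathbf x}(t)$, defined by $\widehat{\mathbf x}(0)=\mathbf x(0)$ and
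$$\widehat x_i(t+1)=\widehat f(t)+d_i(t)\widehat x_i(t),\qquad\widehat f(t)=e^{k_t\eta/4}\,\frac2{5m}\sum_j\widehat x_j(t).$$
Here $k_t$ is an integer chosen so that $|\log(\widehat f(t)/f(t))|\le\eta/8$.

Since $|\log(1\pm\alpha)|\le\eta/4$, induction gives $|\log(\widehat x_i(t)/x_i(t))|\le3\eta/8$. The reports are therefore admissible. Using $|\log(1\pm\gamma)|\le2\gamma$, we also get
$$|k_t|\le\frac12+\frac4\eta\Big(\frac{3\eta}8+2\gamma\Big)=3+\frac\sigma\eta.$$
For a deterministic policy, the integers $k_0,\dots,k_{T-1}$ determine the whole record. Its output thus lies in a set that does not depend on $\mathbf z$ and has at most $(7+2\sigma/\eta)^T\le e^{n/40}$ elements.

*Step 2: an allocation that knows $\mathbf z$.* Put
$$b=\tfrac25(1+\alpha\gamma),\qquad\tau=\frac{\alpha+\gamma}{1+\alpha\gamma}\in[\gamma,\tfrac18].$$
On $[m]$, the matrix $B+D$ is diagonally similar to $D+\frac bm\mathbf v\mathbf v^{\mathsf T}$, where $v_i=\sqrt{1+\tau z_i}$.

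Let $a=\tau/4$, and consider
$$d_i=\frac1{6(1+az_i)}=\mu-hz_i,\qquad\mu=\frac1{6(1-a^2)},\qquad h=\mu a.$$
This allocation is feasible, because the mean of $1/d_i$ is $6$. Write its Perron root as $\mu+r$, where $r>0$. The eigenvalue equation $\frac bm\sum_iv_i^2/(\mu+r-d_i)=1$ reduces to
$$r(r-b)=-h(b\tau-h).$$
Since $\mu\le b$, we have $h\le b\tau$. Hence $r\le b$, and then $r\le b-h(\tau-h/b)$. Using $\mu=\frac16+\mu a^2$ and $\mu\le b$, we obtain
$$\rho^*\le b+\tfrac16+\mu a(2a-\tau)\le b+\tfrac16-\frac{\tau^2}{48}.\tag{8}$$
An isolated node contributes the eigenvalue $1/2$, which is below this bound.

*Step 3: a fixed allocation.* Fix $\mathbf d\in\mathcal F$. Write $\varepsilon_i=d_i-\frac16$ and $s^2=\frac1m\sum_i\varepsilon_i^2$. The budget gives $\frac1m\sum_i1/d_i\le6$. From the identity
$$\frac1{d_i}=6-36\varepsilon_i+\frac{36\varepsilon_i^2}{d_i}$$
and the bound $d_i\le1/2$, we get $\frac1m\sum_i\varepsilon_i\ge2s^2$. The Rayleigh quotient at $\mathbf v$ then gives
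$$\rho(B+D)\ge b+\tfrac16+2s^2+\frac\tau m\sum_iz_i\varepsilon_i.$$
Unless $\frac1m\sum_iz_i\varepsilon_i<-s/4$, the right side is at least $b+\frac16-\tau^2/128$. By (8), the loss is then at least $\tau^2/80$.

For independent signs, Hoeffding's inequality bounds the probability of the exceptional event by $e^{-m/32}$. Conditioning on zero sum multiplies this by at most $m+1$. By Step 1 and a union bound, the policy's output is exceptional with probability at most
$$(m+1)e^{n/40-m/32}\le\tfrac12$$
for large $n$. The average loss is therefore at least $\tau^2/160\ge(\sigma+\eta)^2/10240$. ∎

### C. Proof of Proposition 16

Take $C=1$, and set
$$m=\lfloor\sqrt n\rfloor,\qquad k=\lfloor\log_4(\sqrt n/2)\rfloor,\qquad a=\frac k{100T}<0.01.$$

*Step 1: the network.* Form layers $\mathcal L_0,\dots,\mathcal L_k$ with $|\mathcal L_l|=4^{k-l}m$. Join every node of $\mathcal L_{l-1}$ to every node of $\mathcal L_l$, in both directions, with rate $a/|\mathcal L_l|$. Give all pairs inside $\mathcal L_k$, including self-loops, the rate $a/m$. Add one node $\star$ whose only edge is a self-loop of rate $5a$. This uses at most $2n/3+1$ nodes. The remaining nodes are isolated, and their values $x_i(t)$ are reported exactly.

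The labels of $\mathcal L_0,\dots,\mathcal L_{k-1}$ and of $H=\mathcal L_k\cup\{\star\}$ are fixed, and $\star$ is uniformly random in $H$. The matrix $B$ is symmetric, with row sums at most $5a$.

Let $\bar x_l$ denote the average of $\mathbf x$ over $\mathcal L_l$. For $i\in\mathcal L_l$,
$$(B\mathbf x)_i=4a\,\bar x_{l-1}+a\,\bar x_{l+1},$$
with the conventions $\bar x_{-1}=0$ and $\bar x_{k+1}=\bar x_k$. The test vector equal to $2^l$ on $\mathcal L_l$ shows that the layered part of $B$ has spectral radius at most $4a$. Spending the whole budget on $\star$ therefore gives $\rho^*\le\frac12+4a$. On the other hand,
$$\widehat d_\star\ge\tfrac12-\tfrac a2\quad\Longrightarrow\quad\rho(B+\widehat D)-\rho^*\ge\tfrac a2.\tag{9}$$

*Step 2: without treatment, $\star$ looks like $\mathcal L_k$.* Let $y_l(t)$ be the untreated linear trajectory on $\mathcal L_l$. With the same conventions as above, put $F_l(t)=4ay_{l-1}(t)+ay_{l+1}(t)$, so that $y_l(t+1)=F_l(t)+y_l(t)/2$. The untreated value at $\star$ is $y_\star(t)=(\frac12+5a)^t/n$.

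The ratio $y_k(t)/y_\star(t)$ is the probability that a random walk started at $k$ survives $t$ steps. The walk moves down, moves up, or stays, with probabilities proportional to $4a$, $a$, and $\frac12$. An upward move from $k$ stays at $k$, and the walk dies on reaching $-1$.

Death requires at least $k+1$ downward moves, and each step is downward with probability at most $8a$. Hence, for $t\le T$,
$$0\le1-\frac{y_k(t)}{y_\star(t)}\le\binom T{k+1}(8a)^{k+1}\le\Big(\frac{8e}{100}\Big)^{k+1}\le\frac2{\sqrt n}.\tag{10}$$

*Step 3: reports that do not depend on $\star$.* Define $\widehat{\mathbf x}(0)=\mathbf x(0)$ and
$$\widehat x_i(t+1)=F_l(t)+d_i(t)\widehat x_i(t),$$
where $l$ is the layer of $i$, and $l=k$ for all $i\in H$. At each time we report $\widehat{\mathbf x}(t)$ if it satisfies (2), and the true state otherwise.

Feed the reports $\widehat{\mathbf x}$ to a deterministic policy. This produces inputs $\mathbf d(t)$ and an output $\widehat{\mathbf d}$ that do not depend on $\star$. Put $\varepsilon_i(t)=\frac12-d_i(t)\ge0$. Since $g_i(d)\ge(\frac12-d)/2$, the budget gives $\sum_i\varepsilon_i(t)\le2$, and the same bound holds for $\widehat{\mathbf d}$.

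Call $i\in H$ *neglected* if
$$\sum_{t<T}\varepsilon_i(t)\le\frac{8T}m\qquad\text{and}\qquad\widehat d_i\ge\tfrac12-\tfrac a2.$$
At most $m/4$ nodes violate the first condition. At most $4/a=400T/k\le\sqrt n/k\le m/4$ nodes violate the second, for large $n$. So $\star$ is neglected with probability at least $1/2$.

*Step 4: admissibility.* Suppose that $\star$ is neglected. We check that, under these inputs, all the reports $\widehat{\mathbf x}(t)$ are admissible.

Treatment only lowers the state, so $x_i(t)\le y_l(t)$ on $\mathcal L_l$. In one step, treatment therefore removes at most $(2/m)y_l(t)\le(4/m)y_l(t+1)$ from the average over $\mathcal L_l$. By induction,
$$(1-4t/m)\,y_l(t)\le\bar x_l(t)\le y_l(t).$$
It follows that $(B\mathbf x(t))_i$ lies between $(1-4T/m)F_l(t)$ and $F_l(t)$ for $i\in\mathcal L_l$. Consequently $(1-4T/m)\widehat x_i(t)\le x_i(t)\le\widehat x_i(t)$ at every node of every layer.

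At $\star$, each step multiplies each of the ratios $x_\star/y_\star$ and $\widehat x_\star/y_k$ by a factor of at least $1-2\varepsilon_\star(t)$, and neither ratio exceeds $1$. Together with (10), this shows that
$$\frac{x_\star(t)}{y_\star(t)},\ \frac{\widehat x_\star(t)}{y_\star(t)}\in\Big[1-\frac{16T}m-\frac2{\sqrt n},\ 1\Big]\subseteq\Big[1-\frac\eta5,\ 1\Big],$$
where we used $T\le\eta\sqrt n/100$.

Thus $\widehat{\mathbf x}(t)$ is within a factor $e^{\pm\eta/2}$ of $\mathbf x(t)$ in every coordinate, for all $t\le T$. The policy really does receive these reports and return $\widehat{\mathbf d}$. By (9), its average loss is at least $a/4=k/(400T)\ge c\log n/T$. ∎
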